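\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{times}
\usepackage[noadjust]{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\DoF}{\mathsf{DoF}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sP}{\mathsf{P}}
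\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}

\title{Universality and Undecidability of Full Degrees of Freedom in Four-User Vector Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The injectivity condition for full degrees of freedom (DoF) in single-antenna interference channels, studied by Stotz et al., 2016, and G\"ul et al., 2018, is a list of polynomial relations that the gains must avoid. We show that with multiple antennas and $K\geq4$ users every computable list of this kind occurs. Given a computable sequence of integer polynomials $P_k,Q_k$, we construct a constant real Gaussian channel with $M$ antennas per node and invertible link matrices, whose entries are integers except for real parameters $\lambda$. It has the full $KM/2$ DoF if and only if there is no $k$ with $P_k(\lambda)=0\neq Q_k(\lambda)$. In particular, whether a channel has full DoF is undecidable for four users, a fixed number of antennas, and invertible integer matrices of which a single entry varies. The converse covers arbitrary codes. It rests on an algebraic necessary condition valid for every channel with $K\geq 3$ users and invertible links.
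\end{abstract}

\section{INTRODUCTION}
A fully connected single-antenna interference channel (IC) with $K$ users has at most $K/2$ degrees of freedom (DoF) \cite{Host05}. Interference alignment attains this bound for time-varying gains \cite{Cadambe08} and for almost all constant gains \cite{Motahari14}, but for $K\geq3$ it cannot be attained with constant rational gains \cite{Etkin09}. This raised the question of which channels have full DoF. Following the DoF-formulas in \cite{Wu15,Stotz16}, Stotz et al.\ \cite{Stotz163} found a sufficient injectivity condition on the gains. G\"ul et al.\ \cite{Gul18,Gul22} proved it necessary outside an unspecified set of measure zero, and noted in \cite{Gul22} that they knew no test for membership in that set. For vector ICs, with $M$ antennas per node and invertible links, the upper bound is $KM/2$. A DoF-formula is known for almost all and for all rational vector ICs \cite{Stotz162}, but it involves a supremum over input distributions and gives no condition on the matrices.

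We show that for $K\geq4$ no computable condition exists, and we identify the reason. The injectivity condition requires the gains to avoid one particular list of polynomial relations. In vector ICs with invertible links, \emph{every} computable list is the exact set of obstructions to full DoF for some family of channels (Theorem~\ref{thm1}). The number of antennas depends only on the number of parameters. Undecidability follows already for a family of integer channels in which one entry varies. Our main tool (Theorem~\ref{thm2}) converts any sequence of codes with full DoF into an exact zero-forcing solution over an abstract vector space. It has no exceptional set of channels.

The closest hardness result for DoF that we know of is the NP-hardness of linear alignment without symbol extension \cite{Raza12}; that problem is decidable. Undecidability is known for network coding \cite{Li23} and for almost multilinear representability of matroids \cite{Kuhne22}, and the capacity of Gaussian networks was recently shown to be uncomputable \cite{Gauss26}. In those constructions the network or the matroid carries the instance. Here the network is a single hop with four users, all links are invertible, the dimensions are fixed, and the question is whether the elementary upper bound is met.

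Several ideas are borrowed. The balancing of signal and interference entropies is from \cite{Gul18}, and we use the entropic sumset calculus of \cite{Tao10,Madiman14}. Equations are encoded by invariant subspaces in the spirit of \cite{Reineke13}. The simulation of counter machines \cite{Minsky67} by conjugation in a solvable group goes back to Kharlampovich \cite{Khar81,KMS17}, and its use for approximate linear representations appears in \cite{Kuhne22}. We need a version with real parameters and prove it directly. Apart from textbook facts, the only result used without proof is the strong functional representation lemma \cite{LiElGamal18}.

\section{SYSTEM MODEL}
We consider the $K$-user vector IC
\begin{equation*}
Y_i=\sqrt{\snr}\sum_{j=1}^K\bH_{ij}X_j+Z_i,\quad i=1,\dots,K,
\end{equation*}
with inputs $X_j\in\R^M$ and outputs $Y_i\in\R^M$. The noise vectors $Z_i$ are standard Gaussian and independent across users and channel uses. The matrices $\bH_{ij}\in\R^{M\times M}$ are constant and known to all nodes. We write $\bH=(\bH_{ij})$ and call the IC \emph{nonsingular} if all $K^2$ matrices $\bH_{ij}$ are invertible. For $M=1$ this means fully connected.

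Messages are independent, and each codeword of block-length $n$ has squared norm at most $n$. With $\overline C(\bH;\snr)$ the sum-capacity,
\begin{equation*}
\DoF(\bH):=\limsup_{\snr\to\infty}\frac{\overline C(\bH;\snr)}{\frac12\log\snr}.
\end{equation*}
A nonsingular IC with $K\geq3$ satisfies $\DoF(\bH)\leq KM/2$ (Lemma~\ref{lem3}). In case of equality we say that it has \emph{full DoF}. Logarithms are to the base $2$, and $\N=\{0,1,\dots\}$.

\section{MAIN RESULTS}
We first recall the condition of \cite{Stotz163,Gul18} for $M=1$. Let $\mathcal W$ be the set of values of all polynomials in the cross gains with coefficients in $\N$. The condition asks that, after a suitable scaling of rows and columns,
\begin{equation}
(w_1,w_2)\mapsto w_1+h_{ii}w_2\ \text{ is injective on }\mathcal W\times\mathcal W \tag{$\ast\ast$}
\end{equation}
for every $i$. It fails for user $i$ exactly when there are integer polynomials $Q,R$ in the cross gains with
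\begin{equation}\label{eq:scalar}
h_{ii}Q-R=0,\qquad Q\neq0 .
\end{equation}
Each obstruction thus consists of a polynomial that vanishes and a polynomial that does not. Our main result says that any computable list of such obstructions can be prescribed.

\begin{theorem}\label{thm1}
Let $K\geq4$, and let $(P_k,Q_k)_{k\in\N}$ be a computable sequence of pairs of polynomials in $\Z[\lambda_1,\dots,\lambda_t]$. One can compute $M$ and a family of ICs $\bH(\lambda)$, $\lambda\in\R^t$, with the following properties.
\begin{enumerate}[(i)]
\item Each $\lambda_j$ is one entry of $\bH_{21}$. All other entries of $\bH(\lambda)$ are fixed integers, and $\bH(\lambda)$ is nonsingular for every $\lambda$.
\item For every $\lambda\in\R^t$, $\bH(\lambda)$ has full DoF if and only if
\begin{equation}\label{eq:cond}
P_k(\lambda)=0\ \Longrightarrow\ Q_k(\lambda)=0\quad\text{for all }k .
\end{equation}
\end{enumerate}
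When (\ref{eq:cond}) holds, linear beamforming over symbol extensions achieves $M/2-\varepsilon$ DoF per user for every $\varepsilon>0$.

\textit{Proof:} See Section~\ref{sec:thm1}.
\end{theorem}

\begin{corollary}\label{cor1}
Let $\cS\subseteq\N$ be nonempty and recursively enumerable. There are $M$ and nonsingular four-user ICs $\bH(\lambda)$, with one entry equal to $\lambda\in\R$ and all others fixed integers, such that
\begin{equation*}
\DoF(\bH(\lambda))=2M\iff\lambda\notin\cS .
\end{equation*}
If $\cS$ is the halting set, no algorithm decides from $\lambda\in\N$ whether $\bH(\lambda)$ has full DoF. Moreover, there is then no computable $\phi:\N\to\N\setminus\{0\}$ such that $2M-\DoF(\bH(\lambda))\geq1/\phi(\lambda)$ for all $\lambda\in\cS$.

\textit{Proof:} See Section~\ref{sec:thm1}.
\end{corollary}

\begin{remark}
For given $t$, one value of $M$ serves all sequences. Enumerate all triples $(e,P,Q)$ such that algorithm number $e$ outputs the pair $(P,Q)$, and apply Theorem~\ref{thm1} to the pairs $((\lambda_0-e)^2+P^2,Q)$ in $t+1$ variables. Setting the entry $\lambda_0$ equal to the integer $e$ then selects the $e$-th list.
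\end{remark}

The converse in Theorem~\ref{thm1} is derived from the following necessary condition. If $\cE$ is a real vector space, real $M\times M$ matrices act on $\cE^M$ in the usual way. A \emph{$\Q$-subspace} is a subset that is a vector space over $\Q$.

\begin{theorem}\label{thm2}
Let $\bH$ be a nonsingular IC with $K\geq3$ users and full DoF. Then there are a real vector space $\cE\neq\{0\}$ and $\Q$-subspaces $\cU_1,\dots,\cU_K,\cV_1,\dots,\cV_K$ of $\cE^M$ such that, for all $i$ and all $j\neq i$,
\begin{equation}\label{eq:align}
\bH_{ij}\cU_j=\cV_i,\qquad \bH_{ii}\cU_i\oplus\cV_i=\cE^M .
\end{equation}

\textit{Proof:} See Section~\ref{sec:thm2}.
\end{theorem}

\begin{remark}
For $M=1$, Theorem~\ref{thm2} gives the necessity of ($\ast\ast$) for all fully connected ICs with $K\geq3$. The cross links form a connected bipartite graph. Scale rows and columns, and the subspaces with them, so that the gains on a spanning tree equal $1$. All subspaces in (\ref{eq:align}) then equal one $\cU\neq\{0\}$, which is invariant under every cross gain. If (\ref{eq:scalar}) held, then for $0\neq u\in\cU$ the vector $h_{ii}Qu=Ru$ would be a nonzero element of $h_{ii}\cU\cap\cU$.
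\end{remark}

\begin{remark}
We do not claim that (\ref{eq:align}) is sufficient in general. Theorem~\ref{thm1} says nothing about $K=3$, and we make no attempt to minimize $M$. Corollary~\ref{cor1} concerns exact attainment of the upper bound and does not rule out algorithms that approximate $\DoF(\bH)$.
\end{remark}

\section{BALANCING RESULTS}
We work directly with codes. Fix sequences $\snr_\nu\to\infty$ and $n_\nu\geq1$, to be chosen in Lemma~\ref{lem3}. The symbols $\lim$ and $o(\cdot)$ refer to a fixed nonprincipal ultrafilter on the index $\nu$, so that every bounded sequence has a limit. We suppress $\nu$ and put $\Lambda=\frac n2\log\snr$.

A \emph{signal of width $m$} is a sequence $A$ of random vectors in $(\R^n)^m$ with $\mathbb E\|A\|^2\leq c\,n\,\snr$ for a constant $c$. Real matrices with $m$ columns, not depending on $\nu$, act on its $m$ components. All signals are defined on the probability space $[0,1]^{\N}$, and each depends on a finite set of coordinates that is the same for all $\nu$. Independent copies and further randomization are therefore always available. The letter $\Gamma$, with or without primes, denotes independent standard Gaussian noise of the appropriate size. Define
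\begin{equation*}
d(A):=\lim\frac{I(A;A+\Gamma)}{\Lambda}=\lim\frac{h(A+\Gamma)-h(\Gamma)}{\Lambda}.
\end{equation*}
For independent $A$ and $B$ this gives
\begin{equation}\label{eq:mi}
d(A+B)-d(B)=\lim\frac{I(A;A+B+\Gamma)}{\Lambda}.
\end{equation}

\begin{lemma}\label{lem1}
Let $A,B,C$ be signals and $\bF$ a real matrix.
\begin{enumerate}[(i)]
\item $d(A)$ lies between $0$ and the width of $A$. Also $d(A,B)\leq d(A)+d(B)$, with equality if $A$ and $B$ are independent.
\item If $C$ is independent of $(A,B)$, then $d(A,B+C)\geq d(A)+d(C)$ and $d(B+C)\geq d(C)$.
\item If $A,B,C$ are independent, then
\begin{equation*}
d(A+B+C)-d(B+C)\leq d(A+B)-d(B).
\end{equation*}
\item If $A,B$ are independent, then
\begin{equation*}
d(\bF A+\bF B)-d(\bF B)\leq d(A+B)-d(B).
\end{equation*}
In particular $d(\bF A)\leq d(A)$, with equality for invertible $\bF$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
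Part (i) follows from the Gaussian maximum-entropy bound and the subadditivity of $h$. For (ii), use the chain rule and
\begin{equation*}
h(B+C+\Gamma'\mid A+\Gamma)\geq h(C+\Gamma').
\end{equation*}
The second claim in (ii) is the case $A=0$. Part (iii) is the data-processing inequality applied to (\ref{eq:mi}).

For (iv), let $c=\max\{1,\|\bF\|\}$. The vector $\bF A+\bF B+c\Gamma'$ can be generated from $A+B+\Gamma$ by applying $\bF$ and adding independent Gaussian noise. Hence
\begin{equation*}
h(\bF A+\bF B+c\Gamma')-h(\bF B+c\Gamma')\leq I(A;A+B+\Gamma).
\end{equation*}
For any $W$ in $\R^\ell$ with finite second moment,
\begin{equation*}
0\leq h(W+c\Gamma')-h(W+\Gamma')\leq\ell\log c ,
\end{equation*}
the upper bound being $I(W;W+c\Gamma')\leq I(W;W+\Gamma')$. Replacing $c\Gamma'$ by $\Gamma'$ thus costs $\mathcal O(n)=o(\Lambda)$. The last claim is the case $B=0$.
\end{IEEEproof}

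For signals of equal width, write $A\preceq B$ if $d(A+B')=d(B)$, where $B'$ is a copy of $B$ independent of $A$. This relation depends only on the two distributions. Let
\begin{equation*}
\cC(B):=\{A:A\preceq B\}.
\end{equation*}

\begin{lemma}\label{lem2}
\begin{enumerate}[(i)]
\item The relation $\preceq$ is transitive. If $A\preceq B$, then $\bF A\preceq\bF B$, and $A\preceq B+C$ for every $C$ independent of $B$. If $d(A)=0$, then $A\preceq B$ for all $B$.
\item If $B\preceq B$, then $\cC(B)$ is a vector space over $\Q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $A\preceq B\preceq C$ be independent. By parts (ii) and (iii) of Lemma~\ref{lem1},
\begin{equation*}
d(C)\leq d(A+C)\leq d(A+B+C)\leq d(B+C)=d(C).
\end{equation*}
The next two claims are parts (iv) and (iii) of that lemma. The last follows from $d(A+B)\leq d(A,B)\leq d(A)+d(B)$.

(ii) Let $A_1,A_2\preceq B$. These two signals may be dependent. Take copies $B,B',B''$ that are independent of each other and of $(A_1,A_2)$. Then
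\begin{equation*}
d(A_1+B,A_2+B')\leq2d(B)=d(B,B'),
\end{equation*}
so $(A_1,A_2)\preceq(B,B')$. Adding the two halves gives $A_1+A_2\preceq B+B'$. By Lemma~\ref{lem1}(iii) and $B\preceq B$,
\begin{equation*}
d(B+B'+B'')\leq d(B'+B'')=d(B).
\end{equation*}
Hence $B+B'\preceq B$, and so $A_1+A_2\preceq B$.

Next, parts (ii), (iv) and (i) of Lemma~\ref{lem1} give
\begin{align*}
d(B-B')+d(B'')&\leq d(B-B',B'+B'')\\
&=d(B+B'',B'+B'')\leq2d(B).
\end{align*}
Thus $-B\preceq B$, and $-A_1\preceq-B\preceq B$.

Finally, let $c$ be a positive integer. Closure under addition gives $d(cB+B')=d(B)$. Dividing by $c$ yields $d(B+B'/c)=d(B)$. Therefore $A_1/c\preceq B/c\preceq B$.
\end{IEEEproof}

The next lemma is the vector form of the balancing result \cite[Lem.~1]{Gul18}.

\begin{lemma}\label{lem3}
Let $\bH$ be nonsingular and $K\geq3$. Then $\DoF(\bH)\leq KM/2$. If equality holds, then for suitable sequences $\snr_\nu,n_\nu$ there are independent signals $X_1,\dots,X_K$ of width $M$ such that $S_i:=\bH_{ii}X_i$ and $J_i:=\sum_{j\neq i}\bH_{ij}X_j$ satisfy
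\begin{equation}\label{eq:bal}
d(X_i)=d(J_i)=M/2,\qquad d(S_i+J_i)=M
\end{equation}
for all $i$.
\end{lemma}
\begin{IEEEproof}
Choose $\snr_\nu$ along which the $\limsup$ defining $\DoF(\bH)$ is attained. By Fano's inequality, for each $\nu$ there is a code of some block-length $n$ with $\sum_iI(X_i;Y_i)\geq n(\overline C(\bH;\snr)-1)$. Here $X_i$ denotes the transmitted codeword multiplied by $\sqrt\snr$. By (\ref{eq:mi}), the numbers $r_i:=d(S_i+J_i)-d(J_i)$ satisfy $\sum_ir_i\geq\DoF(\bH)$.

Lemma~\ref{lem1} and nonsingularity give $r_j\leq d(X_j)\leq d(J_i)$ for $j\neq i$. Consequently
\begin{equation}\label{eq:pair}
r_i+r_j\leq r_i+d(X_j)\leq r_i+d(J_i)=d(S_i+J_i)\leq M .
\end{equation}
Averaging over all pairs gives $\sum_ir_i\leq KM/2$. If $\DoF(\bH)=KM/2$, every inequality in (\ref{eq:pair}) is an equality. As $K\geq3$, this forces $r_i=M/2$ for all $i$, and (\ref{eq:bal}) follows.
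\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm2}}\label{sec:thm2}
Take the signals of Lemma~\ref{lem3}. Call a signal $A$ \emph{null} if $d(A)=0$. By Lemma~\ref{lem1}, the null signals of width $1$ form a real subspace of the signals of width $1$. Let $\cE$ be the quotient. It is nonzero, since Gaussian noise of power $\snr$ has $d=1$. A signal is null exactly when all its components are, so the signals of width $M$ modulo null signals form $\cE^M$.

\textit{Alignment.} Fix $j\neq i$ and write $J_i=V+W$ with $V=\bH_{ij}X_j$. As $K\geq3$, the sum $W$ contains at least one user. Hence (\ref{eq:bal}) and Lemma~\ref{lem1}(ii) give
\begin{equation*}
d(V)=d(W)=d(V+W)=M/2 .
\end{equation*}
Thus $V\preceq W\preceq V$. It follows that $V\preceq V$ and $X_j\preceq X_j$, and Lemma~\ref{lem2}(ii) gives $J_i\preceq V$. By Lemma~\ref{lem2}(i), everything in $\cC(V)$ lies in $\cC(J_i)$. Therefore
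\begin{equation*}
\cC(J_i)=\cC(V)=\bH_{ij}\,\cC(X_j).
\end{equation*}
We also have $\cC(S_i)=\bH_{ii}\,\cC(X_i)$, $S_i\preceq S_i$, and $J_i\preceq J_i$. All these sets are vector spaces over $\Q$ that contain the null signals. Let $\cU_j$ and $\cV_i$ be the images of $\cC(X_j)$ and $\cC(J_i)$ in $\cE^M$. The first part of (\ref{eq:align}) holds. For the second part we fix $i$ and drop it from the notation.

\textit{The sum is direct.} Let $A\preceq S$ and $A\preceq J$. Then also $-A\preceq J$. Taking $(S,J)$ independent of $A$, we obtain from (\ref{eq:bal}) and Lemma~\ref{lem1}
\begin{align*}
M+d(A)&\leq d(S+J,S+A)=d(J-A,S+A)\\
&\leq d(J)+d(S)=M .
\end{align*}
So $A$ is null.

\textit{The sum is $\cE^M$.} We use the strong functional representation lemma \cite[Th.~1]{LiElGamal18}. It states that for random variables $A,Y$ on Polish spaces with $I:=I(A;Y)<\infty$, there is a random variable $\Theta$ independent of $A$ such that $Y$ can be written as a function of $(A,\Theta)$ and
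\begin{equation*}
H(Y\mid\Theta)\leq I+\log(I+1)+4 .
\end{equation*}

Let $A$ be any signal of width $M$. Take $(S,J,\Gamma)$ independent of $A$ and put $Y=A+S+J+\Gamma$. Since $d(S+J)=M$ is maximal, (\ref{eq:mi}) gives $I(A;Y)=o(\Lambda)$. Apply the lemma for each $\nu$, and generate $(S,J,\Gamma)$ from its conditional distribution given $(A,Y)$. Then $H(Y\mid\Theta)=o(\Lambda)$.

Let $S',J'$ be further independent copies of $S,J$. Conditionally on $\Theta=\theta$, consider the six nonnegative quantities
\begin{gather*}
H(Y),\quad\mathbb E\|S\|^2,\quad\mathbb E\|J\|^2,\quad\mathbb E\|\Gamma\|^2,\\
I(S;S+S'+\Gamma'),\quad I(J;J+J'+\Gamma').
\end{gather*}
The average over $\theta$ of the fifth is at most its unconditional value, because $\Theta\to S\to S+S'+\Gamma'$ is a Markov chain. That value is $o(\Lambda)$ since $S\preceq S$. The same holds for the sixth. By Markov's inequality we can choose, for each $\nu$, a value $\theta$ at which all six quantities are at most seven times their averages.

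Conditioning on $\Theta=\theta$ leaves the distribution of $A$ unchanged. Using one new coordinate of the probability space, we can therefore realize the conditional joint distribution together with the given $A$. This yields signals with
\begin{equation*}
A=\widetilde Y-\widetilde\Gamma-\widetilde S-\widetilde J .
\end{equation*}
Here $\widetilde Y$ is null because its entropy is $o(\Lambda)$, and $\widetilde\Gamma$ is null because $\mathbb E\|\widetilde\Gamma\|^2\leq7Mn$. By (\ref{eq:mi}), $\widetilde S\preceq S$ and $\widetilde J\preceq J$. The class of $A$ therefore lies in $\bH_{ii}\cU_i+\cV_i$. \hfill$\blacksquare$

\section{FROM EQUATIONS TO CHANNELS}\label{sec:gadget}
A \emph{system} is a finite list of expressions
\begin{equation*}
f_\rho=\sum_wc_{\rho,w}\,w,\qquad\rho=1,\dots,r,
\end{equation*}
where the $c_{\rho,w}$ are real and $w$ ranges over finitely many words in noncommuting variables $x_1,\dots,x_p$. The empty word stands for the identity. We use two notions of solvability.

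The system is \emph{approximately solvable} if for every $\varepsilon>0$ there are $n$ and real $n\times n$ matrices $x_1,\dots,x_p$ with $\sum_\rho\operatorname{rank}f_\rho\leq\varepsilon n$.

It is \emph{additively solvable} if there are a real vector space $\cE\neq\{0\}$ and $\Q$-linear maps $x_1,\dots,x_p:\cE\to\cE$ with $\sum_wc_{\rho,w}\,w(z)=0$ for all $z\in\cE$ and all $\rho$.

\begin{proposition}\label{prop}
For each system and each $K\geq4$ one can construct a nonsingular IC $\bH$ such that:
\begin{enumerate}[(i)]
\item If the system is approximately solvable, then $\bH$ has full DoF, and linear beamforming approaches $M/2$ DoF per user.
\item If $\bH$ has full DoF, then the system is additively solvable.
\end{enumerate}
Each coefficient $c_{\rho,w}$ is one entry of $\bH_{21}$. The other entries are integers that do not depend on the coefficients.
\end{proposition}
\begin{IEEEproof}
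Let $w_0$ be the empty word. Choose nonempty words $w_1,\dots,w_m$, $m\geq1$, that include all nonempty words of the system and satisfy
\begin{equation*}
w_j=x_{\kappa(j)}\,w_{\pi(j)},\qquad 0\leq\pi(j)<j .
\end{equation*}
For instance, list all nonempty suffixes in order of length. We divide the $M=2(2m+p+r)$ antennas into blocks. There is one \emph{word block}, with the $2m$ coordinates
\begin{equation*}
(z_0,\dots,z_m,\,y_1,\dots,y_{m-1}).
\end{equation*}
There are also $m$ \emph{link blocks}, $p$ \emph{variable blocks}, and $r$ \emph{relation blocks}, each with two coordinates.

We define three $M\times M$ matrices. The matrix $\bD$ acts on the $s$-th block as multiplication by $s$, for $s=1,2,\dots$. The matrix $\bN$ has the following nonzero components:
\begin{itemize}
\item from the word block to link block $j$, the map with value $(z_{\pi(j)},z_j)$;
\item from link block $j$ to variable block $\kappa(j)$, the identity;
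\item from the word block to relation block $\rho$, the map with value $(0,\sum_{j=0}^mc_{\rho,w_j}z_j)$.
\end{itemize}
The matrix $\bG$ is block diagonal. On each link, variable, and relation block it is $(u,v)\mapsto(u,u+v)$. On the word block it fixes $z_0$, replaces $z_m$ by $z_m+z_0$, and exchanges $z_j$ with $y_j$ for $1\leq j\leq m-1$. Set
\begin{equation}\label{eq:channel}
\bH_{ii}=\bG,\qquad\bH_{12}=\bD,\qquad\bH_{21}=\bI+\bN,
\end{equation}
and $\bH_{ij}=\bI$ for all other $i\neq j$. Since $\bN^3=0$, the IC is nonsingular.

(i) Take $n\times n$ matrices with $\sum_\rho\operatorname{rank}f_\rho\leq\varepsilon n$. We define a real subspace $\cU\subseteq(\R^n)^M$ as a direct sum over the blocks. On variable block $s$ take the graph $\{(u,x_su):u\in\R^n\}$. On link block $j$ take the graph of $x_{\kappa(j)}$, and on each relation block the graph of the zero map. On the word block take all vectors with
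\begin{equation*}
z_0\in\textstyle\bigcap_\rho\ker f_\rho,\qquad z_j=w_jz_0\quad(1\leq j\leq m),
\end{equation*}
and arbitrary $y_1,\dots,y_{m-1}$. Then $\dim\cU\geq(M/2-\varepsilon)n$, and
\begin{equation}\label{eq:zf}
\bD\,\cU\subseteq\cU,\qquad\bN\,\cU\subseteq\cU,\qquad\bG\,\cU\cap\cU=\{0\}.
\end{equation}
The two inclusions hold by construction. We check the last property blockwise. If $(u,v)$ and $(u,u+v)$ lie in the same graph, then $u=v=0$. If a vector of the word block and its image under $\bG$ both lie in $\cU$, then $z_m=w_mz_0=z_m+z_0$. Hence $z_0=0$, so that $z_j=w_jz_0=0$ and $y_j=w_jz_0=0$.

Let all users transmit in $\cU$ over $n$ channel uses. By (\ref{eq:zf}), the interference at every receiver lies in $\cU$, and projection onto $\cU^\perp$ is injective on the signal space $\bG\,\cU$. Gaussian codebooks then give each user $\dim\cU/n\geq M/2-\varepsilon$ DoF. The matching upper bound is Lemma~\ref{lem3}.

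(ii) Apply Theorem~\ref{thm2}. All cross links into receivers $3$ and $4$ are identities, so the $\cU_j$ all equal one $\Q$-subspace $\cU$. Since $\bH_{13}=\bH_{23}=\bI$, we also have $\cV_1=\cV_2=\cU$. Hence
\begin{equation*}
\bD\,\cU=\cU,\qquad\bN\,\cU\subseteq\cU,\qquad\bG\,\cU\oplus\cU=\cE^M .
\end{equation*}
The projections onto the blocks are polynomials in $\bD$ with rational coefficients. So $\cU$ is the direct sum of its block components $\cU^{(s)}$, and each component of $\bN$ maps the $\cU^{(s)}$ of its source into that of its target. Moreover, $\bG\,\cU^{(s)}$ and $\cU^{(s)}$ are complementary in their block.

In every block $\bG$ fixes the first coordinate. Therefore $\cU^{(s)}$ projects onto all of $\cE$ in that coordinate. In a link, variable, or relation block, a vector $(0,v)\in\cU^{(s)}$ is fixed by $\bG$ and so is zero. In these blocks $\cU^{(s)}$ is thus the graph of a $\Q$-linear map $\cE\to\cE$. Let $x_1,\dots,x_p$ be the maps given by the variable blocks.

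Given $z\in\cE$, choose a vector in the word component of $\cU$ with $z_0=z$. Its image $(z_{\pi(j)},z_j)$ lies in the component of link block $j$, and hence in the graph of $x_{\kappa(j)}$. By induction $z_j=w_j(z)$. Its image $(0,\sum_jc_{\rho,w_j}z_j)$ in relation block $\rho$ also lies in a graph, so $\sum_jc_{\rho,w_j}w_j(z)=0$.
\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm1}}\label{sec:thm1}
We construct a system that is approximately solvable if (\ref{eq:cond}) holds and is not additively solvable otherwise. We first express (\ref{eq:cond}) through linear recurrences and then express the recurrences through operators.

\subsection{Linear recurrences}
Consider programs with registers $\ba=(a_1,\dots,a_b)\in\N^b$ and finitely many states. These include an initial state $0$ and two final states $\sP$ and $\sQ$. A run carries a weight, initially $1$. Each non-final state $i$ has one instruction of the following kinds, where $l<b$:
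\begin{enumerate}
\item increment $a_l$ and go to $i'$;
\item if $a_l=0$ go to $i'$, otherwise decrement $a_l$ and go to $i''$;
\item multiply the weight by $\gamma\in\{-1,0,\lambda_1,\dots,\lambda_t\}$ and go to $i'$;
\item split into two branches, which inherit the registers and the weight and continue in $i'$ and $i''$.
\end{enumerate}
Every instruction also increments the \emph{clock} $a_b$. Let $\be_1,\dots,\be_b$ be the unit vectors.

Instructions 1) and 2) suffice to compute every computable function \cite{Minsky67}. From an algorithm for $(P_k,Q_k)$ we can thus write a program that, started at $\ba=k\be_1$, does the following. It computes $P_k$ and $Q_k$ as lists of monomials with coefficients $\pm1$, with repetitions. For each monomial it splits off a branch, which multiplies its weight by that monomial and stops in $\sP$ or $\sQ$, according to the list the monomial came from. When both lists are exhausted, the remaining branch multiplies its weight by $0$ and stops. Each branch restores $a_1=k$ before stopping. So there are finitely many branches, all of them stop, and the weights arriving in $\sP$ and $\sQ$ sum to $P_k(\lambda)$ and $Q_k(\lambda)$.

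Associate with each state $i$ an unknown function $v_i$ on $\N^b$. The four kinds of instruction give the equations
\begin{equation}\label{eq:rec}
\begin{aligned}
1)\ \ &v_i(\ba)=v_{i'}(\ba+\be_l+\be_b),\\
2)\ \ &v_i(\ba)=v_{i'}(\ba+\be_b)\quad\text{if }a_l=0,\\
&v_i(\ba+\be_l)=v_{i''}(\ba+\be_b),\\
3)\ \ &v_i(\ba)=\gamma\,v_{i'}(\ba+\be_b),\\
4)\ \ &v_i(\ba)=v_{i'}(\ba+\be_b)+v_{i''}(\ba+\be_b).
\end{aligned}
\end{equation}
We add
\begin{align}
&v_\sP(\ba+\be_l)=v_\sP(\ba),\quad 2\leq l\leq b,\label{eq:finP}\\
&v_\sQ(\ba+\be_l)=v_\sQ(\ba),\quad 1\leq l\leq b,\label{eq:finQ}\\
&v_0(\ba)=0\quad\text{if }a_2=\dots=a_b=0 .\label{eq:start}
\end{align}

\begin{lemma}\label{lem4}
If (\ref{eq:cond}) holds, then (\ref{eq:rec})--(\ref{eq:start}) have a solution with values in the field $\Q(\lambda)\subseteq\R$ and $v_\sQ\equiv1$. If (\ref{eq:cond}) fails, then every solution with values in a real vector space has $v_\sQ(0)=0$.
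\end{lemma}
\begin{IEEEproof}
Following the branches of the program, we see that any solution of (\ref{eq:rec})--(\ref{eq:finQ}) satisfies
\begin{equation}\label{eq:unroll}
v_0(k\be_1)=P_k(\lambda)\,v_\sP(k\be_1)+Q_k(\lambda)\,v_\sQ(0).
\end{equation}
If $P_k(\lambda)=0\neq Q_k(\lambda)$, then (\ref{eq:start}) forces $v_\sQ(0)=0$.

Now assume (\ref{eq:cond}). Put $v_\sQ\equiv1$. For $a_1=k$, put $v_\sP(\ba)=-Q_k(\lambda)/P_k(\lambda)$ if $P_k(\lambda)\neq0$, and $v_\sP(\ba)=0$ otherwise. For each non-final state $i$ and each $\ba$, exactly one equation in (\ref{eq:rec}) expresses $v_i(\ba)$ through values at clock $a_b+1$. Any finite set of these equations can therefore be solved by backward induction on the clock. An inconsistent system of linear equations over a field, each with finitely many terms, has an inconsistent finite subsystem. Hence (\ref{eq:rec}) has a solution. By (\ref{eq:unroll}) and (\ref{eq:cond}), it satisfies (\ref{eq:start}).
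\end{IEEEproof}

For $T\subseteq\{1,\dots,b\}$ let $\be_T=\sum_{l\in T}\be_l$. Each of the finitely many lines in (\ref{eq:rec})--(\ref{eq:start}) has the form
\begin{equation}\label{eq:form}
\sum_{(\gamma,i,T)}\gamma\,v_i(\ba+\be_T)=0\quad\text{if }a_l=0\text{ for all }l\in L .
\end{equation}
Here $L\subseteq\{1,\dots,b\}$ may be empty, every $T$ in the sum is disjoint from $L$, and $\gamma\in\{0,\pm1,\pm\lambda_1,\dots,\pm\lambda_t\}$.

\subsection{The system}
We use variables $s_l,\bar s_l,g_l$ for each register, $u_i$ for each state, $\mu_j$ for each parameter, and one more variable $u_*$. For an expression $u$, define
\begin{equation*}
\sR_l(u)=\tfrac12(u-g_lug_l),\qquad \sS_l(u)=\tfrac12s_l(u+g_lug_l)\bar s_l .
\end{equation*}
These will play the roles of restriction to $a_l=0$ and of the shift by $\be_l$. Let $\sR_L$ and $\sS_T$ be the compositions over $l\in L$ and $l\in T$, in increasing order, and let $\sR=\sR_{\{1,\dots,b\}}$. The system consists of the following relations.
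\begin{enumerate}[(R1)]
\item Each of $s_l,\bar s_l,g_l$ commutes with each of $s_{l'},\bar s_{l'},g_{l'}$ for $l'\neq l$, and with every $\mu_j$.
\item $\lambda_j-\mu_j=0$ for $j=1,\dots,t$.
\item For each line (\ref{eq:form}),
\begin{equation*}
\sR_L\Big(\sum_{(\gamma,i,T)}\hat\gamma\,\sS_T(u_i)\Big)=0,
\end{equation*}
where $\hat\gamma$ is $\gamma$ with $\lambda_j$ replaced by $\mu_j$.
\item $u_*\,\sR(u_\sQ)-1=0$.
\end{enumerate}
We multiply (R3) and (R4) by powers of $2$ to clear denominators. Each $\lambda_j$ then occurs as exactly one coefficient, in (R2), and all other coefficients are integers. The IC $\bH(\lambda)$ of Proposition~\ref{prop} thus has property (i) of Theorem~\ref{thm1}.

\subsection{Necessity of (\ref{eq:cond})}
Suppose $\bH(\lambda)$ has full DoF. By Proposition~\ref{prop}(ii), the relations have a solution in the ring of $\Q$-linear maps of some real vector space $\cE\neq\{0\}$. This ring is a real vector space under $(cu)(z)=c\,u(z)$. By (R2), $\mu_j$ is multiplication by $\lambda_j$.

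By (R1), the $\Q$-linear operations $\sR_l,\sS_l$ on the ring commute with $\sR_{l'},\sS_{l'}$ for $l'\neq l$. They also commute with left multiplication by $\mu_j$. Define
\begin{equation*}
v_i(\ba):=(\sR_1\sS_1^{a_1})\cdots(\sR_b\sS_b^{a_b})(u_i).
\end{equation*}
Consider a line (\ref{eq:form}) and a point $\ba$ with $a_l=0$ for $l\in L$. Apply $\prod_{l\notin L}\sR_l\sS_l^{a_l}$ to the corresponding relation (R3). Since each $T$ is disjoint from $L$, the result is exactly (\ref{eq:form}) at $\ba$. So the $v_i$ solve (\ref{eq:rec})--(\ref{eq:start}). By (R4) and $\cE\neq\{0\}$, we have $v_\sQ(0)=\sR(u_\sQ)\neq0$. Lemma~\ref{lem4} now gives (\ref{eq:cond}).

\subsection{Sufficiency of (\ref{eq:cond})}
Assume (\ref{eq:cond}) and take the solution $(v_i)$ of Lemma~\ref{lem4}. We first model a single register. Fix $N\geq2$ and consider the real functions $\psi(y,\sigma)$ of
\begin{equation*}
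y\in\{0,\dots,N-1\},\qquad\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{\pm1\}^N .
\end{equation*}
On this space define the following operators:
\begin{itemize}
\item $(s\psi)(y,\sigma)=\psi(y-1\bmod N,\sigma)$, and $\bar s=s^{-1}$;
\item $(g\psi)(y,\sigma)=\psi(y,\sigma')$, where $\sigma'$ is $\sigma$ with the sign of $\sigma_y$ reversed;
\item for $a\in\N$, $\xi_a$ is multiplication by $\sigma_{y+a}$ where $y+a<N$, and by $0$ elsewhere;
\item $\Pi$ is multiplication by the indicator of $y\neq0$.
\end{itemize}
Then $g\xi_0g=-\xi_0$. For $a\geq1$ we have $g\xi_ag=\xi_a$ and $s\xi_a\bar s=\Pi\xi_{a-1}$. The operations $\sR_1,\sS_1$ formed from $s,\bar s,g$ therefore satisfy
\begin{equation}\label{eq:one}
\begin{aligned}
\sR_1(\xi_0)&=\xi_0,&\quad\sR_1(\xi_a)&=0&&(a\geq1),\\
\sS_1(\xi_0)&=0,&\quad\sS_1(\xi_a)&=\Pi\xi_{a-1}&&(a\geq1).
\end{aligned}
\end{equation}

Now take the $b$-th tensor power of this space, of dimension $n=(N2^N)^b$. Let $s_l,\bar s_l,g_l,\Pi_l$ act on the $l$-th factor. For a function $v$ on $\N^b$ put
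\begin{equation*}
\Delta(v):=\sum_{\ba\in\N^b}v(\ba)\,\xi_{a_1}\otimes\dots\otimes\xi_{a_b}.
\end{equation*}
This is a diagonal matrix, and the sum is finite because $\xi_a=0$ for $a\geq N$. Set
\begin{equation*}
u_i=\Delta(v_i),\qquad\mu_j=\lambda_j\bI,\qquad u_*=\xi_0^{\otimes b}.
\end{equation*}
Relations (R1) and (R2) hold exactly. So does (R4), since $\sR(u_\sQ)=\xi_0^{\otimes b}$ by (\ref{eq:one}) and $\xi_0^2=\bI$.

For disjoint $L$ and $T$, (\ref{eq:one}) gives
\begin{equation*}
\sR_L\sS_T\big(\Delta(v)\big)=\Big(\prod_{l\in T}\Pi_l\Big)\,\Delta\big(\chi_L\,v(\cdot+\be_T)\big),
\end{equation*}
where $\chi_L$ is the indicator of $\{\ba:a_l=0\text{ for all }l\in L\}$. By (\ref{eq:form}), the left-hand side of each relation (R3) is therefore annihilated by $\Pi_1\cdots\Pi_b$. Its rank is at most $bn/N$. The number of relations does not depend on $N$, so letting $N\to\infty$ shows that the system is approximately solvable. Proposition~\ref{prop}(i) completes the proof of Theorem~\ref{thm1}. \hfill$\blacksquare$

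\subsection{Proof of Corollary \ref{cor1}}
Let $\tau_0,\tau_1,\dots$ be a computable enumeration of $\cS$. Theorem~\ref{thm1} with $K=4$, $t=1$, $P_k=\lambda-\tau_k$, and $Q_k=1$ gives the equivalence, and hence undecidability when $\cS$ is the halting set.

Suppose a computable $\phi$ as in the statement existed. Given $\lambda\in\N$, search through all $n$ and all subspaces $\cU\subseteq(\R^n)^M$ with a rational basis for one that satisfies (\ref{eq:zf}) and
\begin{equation*}
4\dim\cU/n>2M-1/\phi(\lambda).
\end{equation*}
Any subspace satisfying (\ref{eq:zf}) achieves $4\dim\cU/n$ DoF in total, so the search cannot succeed for $\lambda\in\cS$. For $\lambda\in\N\setminus\cS$ it does succeed, because the solution in Lemma~\ref{lem4} is rational, and so are the matrices and subspaces built from it. The complement of the halting set would thus be recursively enumerable, which is false. \hfill$\blacksquare$

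\end{document}
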